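# Sampling staircase walks on an inhomogeneous adsorbing wall

Claude

*Autonomous unpublished manuscript*

## Abstract

Give a staircase walk with $2n$ steps a factor $\lambda_i>0$ for each interior point $(2i,0)$ that it visits. Martin and Randall proved that the mountain/valley Markov chain mixes in polynomial time when all the $\lambda_i$ equal a fixed constant, and later work gave the bound $O(n^3\log n)$ in that case. We allow arbitrary weights, which may depend on both $i$ and $n$. Uniformly in the weights, the lazy heat-bath form of the chain has spectral gap $\Omega(n^{-3})$ and mixes within $(16/\pi^2+o(1))\,n^3\log n$ steps. The constant is best possible. It is attained, with cutoff, whenever the partition function is at most $4^n\exp(n^{o(1)})$. The main new tool is a decomposition by contact sets in which the weights cancel.

## 1. Introduction

### 1.1. The model

A *staircase walk*, or Dyck path, is a sequence $\eta=(\eta_0,\dots,\eta_{2n})$ of nonnegative integers with $\eta_0=\eta_{2n}=0$ and $|\eta_{x+1}-\eta_x|=1$. Let $\Omega$ be the set of these walks. We call $1,\dots,n-1$ the *sites*, and say that $\eta$ has a *contact* at $i$ if $\eta_{2i}=0$. Positive weights $\lambda=(\lambda_1,\dots,\lambda_{n-1})$ define the Gibbs measure
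$$\mu_\lambda(\eta)=\frac1{Z(\lambda)}\prod_{0<i<n:\ \eta_{2i}=0}\lambda_i .$$
For constant weights, the walk sticks to the axis when $\lambda>2$. Independent random weights give the disordered wetting model [5].

The natural local chain on $\Omega$ turns mountains into valleys and back. Its analysis has centered on constant weights. Wilson [15] found the order $n^3\log n$ for unweighted lattice paths. Martin and Randall [13] proved a polynomial bound for every fixed $\lambda$ by decomposing the state space. Caputo, Martinelli and Toninelli [4] improved this to a spectral gap $\Omega(n^{-3})$ and, in our units, a mixing time of at most $(96/\pi^2+o(1))\,n^3\log n$. Yang [16] obtained the exact constant $16/\pi^2$ for $\lambda\le1$. For $1<\lambda<2$ he obtained it for the chains started at the highest and lowest walks.

Rapid mixing is fragile in this family of models. Raising the endpoints of the walk [11], or adding a weak upward force [12], can make the mixing time exponential. Removing the wall makes the gap polynomially smaller when contacts are penalized [3, 4]. It is therefore natural to ask whether an uneven wall can slow the chain down.

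### 1.2. Our results

We show that, to leading order, no choice of weights is slower than $\lambda\equiv1$. For the chain of Section 2 we prove the following.

* The spectral gap is at least $1/(Cn^3)$ for all positive weights, with $C$ an absolute constant (Theorem 4.5).
* For fixed $\varepsilon\in(0,1)$, the supremum over all weights of the mixing time $\tau(\varepsilon)$ is $(16/\pi^2+o(1))\,n^3\log n$ (Theorem 6.4).
* This is the asymptotic value of $\tau(\varepsilon)$ whenever $Z(\lambda)\le4^n\exp(n^{o(1)})$, so there is cutoff. The condition holds if all $\lambda_i\le2$. It also holds almost surely for i.i.d. weights with integrable logarithm and zero free energy, which includes the critical point (Corollary 6.5).

For weights with a larger partition function, the mixing time result is only an upper bound.

As in [13], we split $\Omega$ according to where the walk meets the axis. We join two contact sets by a left-to-right sweep and encode the sweep by its complement, following Jerrum and Sinclair [9]. Bernardin and Toninelli [1] used canonical paths for a nonlocal chain on contact sets with constant weights. Here the sweep must also pay for moving the walk between contacts. We estimate that cost and distribute it with suitable Cauchy–Schwarz weights, which gives the correct order of the gap.

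To reach the exact constant we refine the decomposition into two inequalities of super-Poincaré type [14], and use them in the manner of the spectral profile [7]. Yang's theorem for $\lambda\equiv1$ brings the walk down to height about $\sqrt n$. Our inequalities show that only $o(n^3\log n)$ further steps are needed.

## 2. A Markov chain on $\Omega$

We use the mountain/valley chain of [13] in lazy heat-bath form.

**One step of the chain $\mathcal M$:**

1. With probability $1/2$ do nothing. Otherwise choose $x\in\{1,\dots,2n-1\}$ uniformly and update it by rules 2–4.
2. If $\eta_{x-1}=\eta_{x+1}=h\ge2$, set $\eta_x$ to $h-1$ or $h+1$ with equal probabilities.
3. If $\eta_{x-1}=\eta_{x+1}=1$, so that $x=2i$, set $\eta_x=0$ with probability $\lambda_i/(1+\lambda_i)$ and $\eta_x=2$ otherwise.
4. In the remaining cases keep $\eta_x$.

The transition matrix $P$ is reversible for $\mu=\mu_\lambda$. The mixing time is
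$$\tau(\varepsilon)=\min\{k:\ \max_\eta\|P^k(\eta,\cdot)-\mu\|_{TV}\le\varepsilon\}.$$
Until Section 6.4 we work in continuous time, with each $x$ updated at rate one. The generator is $\mathcal L=2(2n-1)(P-I)$, and the target time is
$$t_*=\pi^{-2}(2n)^2\log(2n).$$

## 3. Mixing machinery

We write $\|\cdot\|$ for the $L^2$ norm. The Dirichlet form $\mathcal E(f)=-\mu(f\mathcal Lf)$ is the sum of $\mu(\eta)\mathcal L(\eta,\eta')(f(\eta)-f(\eta'))^2$ over unordered pairs. The gap of $\mathcal L$ is at least $1/T$ exactly when $\operatorname{Var}f\le T\mathcal E(f)$ for all $f$. A product of independent chains satisfies this inequality with the largest $T$ of its factors.

The letter $C$ denotes an absolute constant that may change from line to line. An *interval of sites* is a set of consecutive sites. A set of sites is *empty* in a walk if the walk has no contact there.

### 3.1. Monotone coupling

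Order walks pointwise. Give all chains the same update times, and at each update use a common uniform variable to decide whether to take the lower value.

If $\eta\le\xi$ and the weights for $\eta$ are at least those for $\xi$, this coupling preserves the order. When the two walks have the same heights next to $x$, this follows from rules 2 and 3. Otherwise every possible new value of $\eta_x$ is at most every possible new value of $\xi_x$. The same argument applies to paths with other ordered endpoints.

In particular, $\mu_\lambda$ decreases stochastically in $\lambda$. It lies below $\mu_0$, the uniform measure on walks with no contact at any site. Also $\mu(\eta\vee\xi)\mu(\eta\wedge\xi)=\mu(\eta)\mu(\xi)$, so by the FKG inequality increasing events are positively correlated. The event that a given set of sites is empty is increasing.

### 3.2. Unweighted walks

A *bridge* is a path with $m$ steps $\pm1$ from $a\ge0$ to $b\ge0$ that is positive at all interior points. Let $N_m(a,b)$ count the bridges. A bridge with $a=b=0$ is an *excursion*. The next lemma is Wilson's argument [15]; see also [4].

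**Lemma 3.1.** *For uniform bridges of length $m$, with each permitted flip at rate $1/2$, we have $\operatorname{Var}f\le m^2\mathcal E(f)$.*

**Proof.** After deleting forced end steps we may assume $a,b\ge1$. The drift of $\eta_x$ is
$$\tfrac12(\eta_{x-1}+\eta_{x+1})-\eta_x+\mathbf 1\{\eta_{x-1}=\eta_{x+1}=1\},$$
and the indicator is decreasing. So for coupled chains $\eta\le\xi$, the mean of $\sum_x\sin(\pi x/m)(\xi_x-\eta_x)$ decays at rate at least $1-\cos(\pi/m)\ge m^{-2}$. This rate bounds the gap from below. $\square$

**Lemma 3.2.** *Suppose $N_m(a,b)>0$, and put $z=(b-a)/m$.*

1. *$N_m(a,b)\ge 2^me^{-m\psi(z)}/(2m(m+1))$, where $\psi(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)$. Here $\psi(z)\le z^2$, and $\psi(z)\sim z^2/2$ as $z\to0$.*
2. *At a given point, a uniform bridge exceeds the chord joining its endpoints by $u>0$ or more with probability at most $2me^{-u^2/2m}$.*
3. *If $a,b\le A\sqrt m$ and $m$ is large, then $N_m(a,b)\asymp(a+1)(b+1)2^mm^{-3/2}$, with constants depending only on $A$.*

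**Proof.** By the ballot theorem and the cycle lemma, bridges form at least a fraction $1/(2m)$ of all paths from $a$ to $b$. Part 1 now follows from the entropy bound for binomial coefficients. Part 2 follows from Hoeffding's inequality for sampling without replacement [8]. Part 3 is the reflection principle combined with Stirling's formula. $\square$

Since $\mu_\lambda$ lies below $\mu_0$, we have
$$\mu_\lambda\big(\max\eta>8\sqrt{n\log n}\big)\le8n^{-14},\qquad \lim_{A\to\infty}\sup_{n,\lambda}\mu_\lambda\big(\max\eta>A\sqrt n\big)=0. \tag{1}$$
The first bound comes from part 2. The second comes from the convergence of rescaled excursions to the Brownian excursion [10].

We will also use one case of Yang's theorem.

**Theorem 3.3 [16].** *Let $\lambda\equiv1$ and $\delta>0$. At time $(1+\delta)t_*$, the total variation distance to equilibrium from the worst initial walk tends to zero.*

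### 3.3. Inequalities with a penalty

**Lemma 3.4.** *Let $W\ge0$ be a function on $\Omega$, and suppose that all $f\ge0$ satisfy*
$$\|f\|^2\le T\big(\mathcal E(f)+\mu(Wf^2)\big)+\beta\,\mu(f)^2 .$$
*Start the chain $X$ from a measure of mass at most one, and weight each trajectory by $\exp(-\int_0^tW(X_u)\,du)$. The density $h_t$, with respect to $\mu$, of the weighted law of $X_t$ satisfies*
$$\|h_t\|^2\le\beta+e^{-2t/T}\|h_0\|^2 .$$

**Proof.** Reversibility and the Feynman–Kac formula give $\partial_th_t=(\mathcal L-W)h_t$. Since $\mu(h_t)\le1$,
$$\partial_t\|h_t\|^2=-2\big(\mathcal E(h_t)+\mu(Wh_t^2)\big)\le-\tfrac2T\big(\|h_t\|^2-\beta\big).\qquad\square$$

## 4. Decomposition of $\Omega$ by contacts

### 4.1. A combinatorial look at contact sets

The *contact set* of $\eta$ is $S=\{0\le i\le n:\eta_{2i}=0\}$. The stretches between its consecutive points are its *gaps*. Given $S$, the walk consists of independent uniform excursions.

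Let $k(r)=4^{-r}\mathrm{Cat}(r-1)\asymp r^{-3/2}$, where $\mathrm{Cat}$ denotes the Catalan numbers. Then $\mu(S)$ is proportional to the product of $\lambda_i$ over the sites of $S$, times the product of $k(r)$ over the lengths $r$ of its gaps. Put
$$p(u,v)=\frac{k(u)k(v)}{k(u+v)}\asymp\min(u,v)^{-3/2}.$$
The Catalan recurrence says that $\sum_{u+v=r}p(u,v)=1$ for $r\ge2$. If $i$ divides a gap of $U$ into lengths $u$ and $v$, then
$$\mu(U\cup i)=\lambda_i\,p(u,v)\,\mu(U). \tag{2}$$

Fix $f:\Omega\to\mathbb R$, and let $F(S)=\mu(f\mid S)$. For $i\notin U$ define:

* $D(U,i)$, the Dirichlet form of $f$ under $\mu(\cdot\mid U)$ for the flips that lie in the gap containing $i$ and create no contact. It depends on $i$ only through that gap.
* $D'(U,i)$, the mean under $\mu(\cdot\mid U\cup i)$ of the squared change in $f$ when the valley at $2i$ is flipped.

Sorting the transitions into these two kinds gives
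$$\mathcal E(f)=\sum_U\mu(U)\sum_{\text{gaps of }U}D+\sum_U\sum_{i\notin U}\frac{\mu(U\cup i)}{1+\lambda_i}D'(U,i). \tag{3}$$

### 4.2. Restriction: the cost of a new contact

**Lemma 4.1.** *If the site $i$ is at distance $d\ge1$ from $U$, then*
$$|F(U)-F(U\cup i)|\le Cn^{1/8}d^{7/8}D(U,i)^{1/2}+D'(U,i)^{1/2}.$$

**Proof.** Let $G=\{\eta_{2i-1}=\eta_{2i+1}=1\}$. The flip at $2i$ carries $\mu(\cdot\mid U\cup i)$ to $\mu(\cdot\mid U,G)$, which accounts for the second term.

For the first term, fix the other excursions; we average over them at the end by Jensen's inequality. By translation and reflection we may work with the uniform law $\nu$ on excursions over $[0,2r]$, with $i=d\le r/2$. Note that $\nu(G)=p(d,r-d)$. Write $D$ for the Dirichlet form of $f$ under $\nu$.

For $s=1,2,4,\dots$, let $\mathcal F_s$ be generated by the heights $\eta_x$ with $|x-2d|\ge2s-1$. Put $g_s=\nu(G\mid\mathcal F_s)/\nu(G)-1$. Then $G\in\mathcal F_1$, and $g_s=0$ for $s\ge r-d$. Telescoping and applying Lemma 3.1 conditionally on $\mathcal F_{2s}$ gives
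$$|\nu(f\mid G)-\nu(f)|=\Big|\sum_s\nu\big((f-\nu(f\mid\mathcal F_{2s}))\,g_s\big)\Big|\le CD^{1/2}\sum_ss\|g_s\|. \tag{4}$$

Suppose $s\le d$. By monotonicity, $\nu(G\mid\mathcal F_s)$ is at most its value when both boundary heights equal $1$, which is $p(s,s)$. Hence $\|g_s\|^2\le\max(1+g_s)\le C(d/s)^{3/2}$. Since $\|g_s\|$ is nonincreasing in $s$, we also get $\|g_s\|\le C$ for $s>d$.

Now suppose $d<s<r-d$. Put $m=d+s-1$ and write $\eta_{2m+1}=2h+1$. The number of nonnegative paths from $0$ to $2h$ in $2j$ steps is
$$b(j,h)=\frac{(2h+1)(2j)!}{(j-h)!\,(j+h+1)!}.$$
We have $\nu(G\mid\mathcal F_s)=\mathrm{Cat}(d-1)\,b(s-1,h)/b(m,h)$. As a function of $h$, this is proportional to
$$\phi(h)=\prod_{j=s}^m\Big(1-\frac{h(h+1)}{j(j+1)}\Big)_+,\qquad\text{where}\quad 0\le1-\phi(h)\le\frac{d\,h(h+1)}{s^2}.$$
The law of $h$ is proportional to $b(m,h)\,b(r-1-m,h)$, and $b(j,h)/(2h+1)$ decreases in $h$. So this law is stochastically below the probability distribution
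$$4^{-m}(2h+1)b(m,h)\le C(h+1)^2m^{-3/2}e^{-h^2/2m}.$$
It follows that $\nu((h+1)^4)\le Cs^2$, and so $\|1-\phi\|\le Cd/s$. Once $s/d$ exceeds an absolute constant, $\nu(\phi)\ge1/2$ and $\|g_s\|=\|\phi/\nu(\phi)-1\|\le Cd/s$. For smaller $s>d$ the same bound follows from $\|g_s\|\le C$.

The last sum in (4) is therefore at most $Cd\log(2r/d)\le Cn^{1/8}d^{7/8}$. $\square$

### 4.3. Projection 1: the spectral gap

Transform a contact set $S$ into another one, $T$, by correcting the sites from left to right. A *move* is a triple $(S,T,i)$ with $i\in S\triangle T$. Its *side* records whether $i\in S$ or $i\in T$. It passes between $U$ and $U\cup i$, and has *complement* $V$, where
$$U=(T\cap[0,i))\cup(S\cap(i,n]),\qquad V=(S\cap[0,i))\cup\{i\}\cup(T\cap(i,n]).$$
The move can be recovered from $U$, $V$, $i$ and the side.

Let $d$ be the distance from $i$ to $U$. Let $v$ be the length of the gap of $V$ just to the right of $i$ if $i\in S$, and just to the left of $i$ if $i\in T$. Lemma 4.1 gives
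$$|F(S)-F(T)|\le C\sum_{i\in S\triangle T}n^{1/8}d^{7/8}D(U,i)^{1/2}+\sum_{i\in S\triangle T}D'(U,i)^{1/2}. \tag{5}$$

**Lemma 4.2.** *Every move satisfies*
$$\mu(S)\mu(T)\le Cv^{3/2}\frac{\mu(U\cup i)\mu(V)}{\lambda_i},\qquad \mu(S)\mu(T)\le C(v/d)^{3/2}\mu(U)\mu(V).$$

**Proof.** By symmetry assume $i\in S$. Let $u$ be the distance from $i$ to the preceding point of $T$. The next point of $T$ is at distance $v$. Comparing factors gives
$$\mu(U\cup i)\mu(V)=\mu(S)\mu(T\cup i)=\lambda_i\,p(u,v)\,\mu(S)\mu(T).$$
Since $1/p(u,v)\le Cv^{3/2}$, the first bound follows. The second follows from the first and (2). $\square$

We will average (5) in two ways, so we set up both at once. A *scheme* consists of labels $c(S)$, numbers $P_c>0$ and a random pair $(S,T)$ with the following properties:

* The contact sets with label $c$ have total $\mu$-measure at most $3P_c$.
* Each possible pair has probability $\mu(S)\mu(T)/P_{c(S)}$.
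* Each move of a possible pair satisfies $c(U\cup i)=c(V)=c(S)$. We call this the label of the move.

From now on we consider only moves of possible pairs.

Fix a power of two $\rho\le n$ and a family of moves with $\rho\le d<2\rho$. Partition the sites into groups, and let $J(i)$ be the group of $i$. Define
$$q(c,J)=P_c^{-1}\sum\mu(V)\,v^{3/2}.$$
The sum is over the distinct triples $(V,i,\text{side})$ that come from moves of the family with label $c$ and $i\in J$.

**Lemma 4.3.** *Suppose that for each pair, the sum of $q(c,J(i))$ over its moves in the family is at most $\alpha$. Suppose also that, given $U$ and the gap of $U$ containing $i$, at most $\alpha'$ couples $(c,J(i))$ occur in the family. Then the contribution of the family to the first sum in (5) has $L^2$ norm at most*
$$C(n\rho)^{1/8}\big(\alpha\alpha'\,\mathcal E(f)\big)^{1/2}.$$

**Proof.** By Cauchy–Schwarz and Lemma 4.2,
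$$\mathbb E\Big(\sum_iD(U,i)^{1/2}\Big)^2\le\alpha\,\mathbb E\sum_i\frac{D(U,i)}{q(c,J(i))}\le\frac{C\alpha}{\rho^{3/2}}\sum_{\text{moves}}\mu(U)D(U,i)\,\frac{\mu(V)v^{3/2}}{P_c\,q(c,J(i))}.$$
Fix $U$, the gap, $c$ and $J$. The last fraction then sums to at most one. By (3), the total is at most $C\alpha\alpha'\rho^{-3/2}\mathcal E(f)$. Take square roots and multiply by $n^{1/8}(2\rho)^{7/8}$. $\square$

Our usual groups are the *dyadic* ones, $[j\rho,(j+1)\rho)$. If $i\in S$ and $d\ge\rho$, the next point of $S$ is at least $\rho$ away. If $i\in T$, the same is true of the preceding point of $T$. So each pair has at most two moves of the family in each dyadic group. The gaps of $V$ have total length $n$, and each is counted at most twice. Hence
$$\alpha\le2\max_c\sum_Jq(c,J)\le4n^{3/2}\max_c\frac{\mu(\text{complements in the family with label }c)}{P_c}\le12n^{3/2}. \tag{6}$$
Given a gap of $U$, the site $i$ lies in one of two intervals of $\rho$ sites. It therefore lies in one of at most four dyadic groups.

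**Lemma 4.4.** *Suppose that for each $c$, the sets $V$ and $V\setminus i$ coming from moves with label $c$ have total measure at most $RP_c$. Then the second sum in (5) has mean square at most $CRn^{3/2}\mathcal E(f)$.*

**Proof.** Let $q'(c,i)=P_c^{-1}\sum\mu(V)(1+1/\lambda_i)v^{3/2}$, summed over the distinct $(V,\text{side})$ that occur with $c$ and $i$. We claim that $\sum_iq'(c,i)\le4Rn^{3/2}$.

The terms without $1/\lambda_i$ contribute at most $2Rn^{3/2}$, as in (6). For the others, (2) gives $\mu(V)/\lambda_i=\mu(V\setminus i)\,p(v,r-v)$, where $r$ is the length of the gap of $V\setminus i$ containing $i$. By the Catalan recurrence this gap contributes at most $2r^{3/2}\mu(V\setminus i)/P_c$. Summing over gaps and sets proves the claim.

Now apply Cauchy–Schwarz with the weights $q'$, followed by the first bound of Lemma 4.2. The mean square is at most
$$CRn^{3/2}\sum_{\text{moves}}\frac{\mu(U\cup i)D'(U,i)}{1+\lambda_i}\cdot\frac{\mu(V)(1+1/\lambda_i)v^{3/2}}{P_c\,q'(c,i)}.$$
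The couple $(U,i)$ determines $c$, and for fixed $(U,i)$ the last fraction sums to at most one. Apply (3). $\square$

**Theorem 4.5.** *For all $n\ge2$ and all positive weights, $\operatorname{Var}_\mu f\le Cn^2\mathcal E(f)$. Hence the spectral gap of $\mathcal M$ is at least $1/(Cn^3)$.*

**Proof.** Take $S$ and $T$ independent, with a single label and $P_c=R=1$. For each $\rho$, apply Lemma 4.3 to all moves with $\rho\le d<2\rho$, using $\alpha=12n^{3/2}$ and $\alpha'=4$. Together with Lemma 4.4 this gives
$$(2\operatorname{Var}F)^{1/2}\le C\Big(n^{7/8}\sum_\rho\rho^{1/8}+n^{3/4}\Big)\mathcal E(f)^{1/2}\le Cn\,\mathcal E(f)^{1/2}.$$
Finally, $\mu(\operatorname{Var}(f\mid S))\le4n^2\mathcal E(f)$ by Lemma 3.1. $\square$

The order $n^{-3}$ is attained at $\lambda\equiv1$ [4, Theorem 3.2].

### 4.4. Projection 2: sweeping to a core

The sweep is cheaper if $T$ resembles $S$ on large scales. Fix an integer $K$ with $2\le K\le n$, and let $w$ be the power of two in $[n/K,2n/K)$. The intervals $[jw,(j+1)w)$ divide the sites into at most $K$ *blocks*. The *pattern* $\sigma(S)$ is the set of blocks that $S$ meets. Write $P_\sigma$ for the probability of the pattern $\sigma$.

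The *core* of $\sigma$ is the subset $c\subseteq\sigma$ that maximizes $K^{2|c|}P_c$, with ties broken by a fixed ordering of all patterns. Every pattern between $c$ and $\sigma$ also has core $c$. Moreover $P_\sigma\le K^{-2|\sigma\setminus c|}P_c$, so
$$\sum_{\sigma\ne c\text{ with core }c}P_\sigma\le\big((1+K^{-2})^K-1\big)P_c\le2P_c/K. \tag{7}$$

**Lemma 4.6.** *Draw $S$ from $\mu$. Then draw $T$ from $\mu$ conditioned on $\sigma(T)$ being the core of $\sigma(S)$. For a constant $C_K$ depending only on $K$,*
$$\mathbb E\big(F(S)-F(T)\big)^2\le\big(CK^{-1/4}n^2+C_Kn^{3/2}\big)\mathcal E(f).$$

**Proof.** Label each contact set by the core of its pattern. The patterns of $U\cup i$ and $V$ lie between $c=c(S)$ and $\sigma(S)$. With (7), this shows that we have a scheme.

Every subset $\sigma'$ of $\sigma(S)$ has $P_{\sigma'}\le K^{2K}P_c$. So Lemma 4.4 applies with $R=(2K^2)^K$. For the first sum in (5) we use three kinds of families.

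*Moves with $\rho\le w$.* Use dyadic groups. Each lies in a single block, so $U$ and the group determine $c$. Thus $\alpha\alpha'\le Cn^{3/2}$.

*Moves with $\rho>w$ and $i$ in a block outside $c$.* Use dyadic groups again. Here $c\subseteq\sigma(U)\subseteq\sigma(S)$, so $U$ determines $c$ and $\alpha'=4$. Since $\sigma(V)\neq c$, (6) and (7) give $\alpha\le8n^{3/2}/K$.

*Moves with $\rho>w$ and $i$ in a block of $c$.* Use the blocks as groups. Both $S$ and $T$ meet the block of $i$. The set $U$ does not, because $d>w$. So if $i\in S$, then $T$ has a point in this block to the right of $i$, and symmetrically if $i\in T$. The gap measured by $v$ thus lies inside the block, and $q(c,J)\le6w^{3/2}$. A pair has at most $4n/\rho$ moves in the family, so $\alpha\le Cnw^{3/2}/\rho$. Given $U$ and a gap, at most $C\rho/w$ blocks occur, and each determines $c$. Hence $\alpha\alpha'\le Cnw^{1/2}\le Cn^{3/2}K^{-1/2}$.

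Summing Lemma 4.3 over $\rho$, the three kinds contribute at most $Cn(K^{-1/8}+K^{-1/2}+K^{-1/4})\,\mathcal E(f)^{1/2}$ in $L^2$ norm. $\square$

## 5. Decomposition of the excursions

Given an integer $\ell\ge2$, divide every excursion of at least $2\ell$ steps into *pieces* with lengths in $[\ell,2\ell)$. Use a fixed rule that depends only on the endpoints of the excursion. The interior division points are the *cuts*.

Call an interval of sites $I$ *$q$-sticky* if $\mu_\lambda(I\text{ is empty})\le q$.

### 5.1. An inequality at every scale

Let $\mathcal B$ be the set of walks that exceed height $8\sqrt{n\log n}$ or leave some $n^{-20}$-sticky interval empty.

**Lemma 5.1.** *Let $n$ be large, let all $\lambda_i\ge n^{-10}$, and let $2\le\ell\le n$. Then for $f\ge0$,*
$$\|f\|^2\le C\ell^2\big(\mathcal E(f)+\mu(\mathbf 1_{\mathcal B}f^2)\big)+\beta_\ell\,\mu(f)^2,\qquad\beta_\ell=n^{C(n/\ell)^{3/2}}.$$

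**Proof.** Mark an excursion over $[x,y]$ if $[x,y)$ contains a multiple of $\ell$. There are at most $3n/\ell$ marked excursions, and they include all those with cuts. Partition $\Omega$ into *cells* by the endpoints of the marked excursions and the heights at the cuts. Let $\Pi$ be conditional expectation given the cell.

Within a cell the measure is a product. Its factors are uniform bridges of length less than $2\ell$, and Gibbs measures on the stretches between marked excursions, which have length less than $\ell$. Lemma 3.1 and Theorem 4.5 give
$$\|f-\Pi f\|^2\le C\ell^2\mathcal E(f). \tag{8}$$

Call a cut a *kink* if its height exceeds the chord across its two adjacent pieces by more than $6\sqrt{\ell\log n}$. Condition on the contact set and on the walk outside these two pieces. By Lemma 3.2, the cut is a kink with probability at most $4n^{-7/2}$. So the conditional mean of $f^2\mathbf 1_{\text{kink}}$ is at most twice the conditional variance of $f$, plus $8n^{-7/2}$ times the conditional mean of $f^2$. Sum over the at most $n$ cuts, using Lemma 3.1 and the fact that each piece is used at most twice. This gives
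$$\mu(f^2\mathbf 1_{\text{some kink}})\le C\ell^2\mathcal E(f)+8n^{-5/2}\|f\|^2. \tag{9}$$

We next bound from below the measure of a cell that contains a walk outside $\mathcal B$ with no kink.

By (2), inserting a contact multiplies the probability of a contact set by at least $n^{-12}$. So if an event is preserved by inserting $i$, requiring a contact at $i$ costs at most a factor $n^{13}$. The endpoints of the marked excursions are therefore all contacts with probability at least $n^{-Cn/\ell}$. Given this, the interiors of these excursions are empty independently. None of the interiors is $n^{-20}$-sticky, so each is empty with conditional probability at least $n^{-46}$.

Given the marked excursions, Lemma 3.2 shows that the heights at the cuts have probability at least $n^{-Cn/\ell}\exp(-\sum mz^2)$. The sum is over pieces, where $m$ is the length of a piece and $z$ its slope. Summation by parts gives
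$$\sum_{\text{pieces}}mz^2=\sum_{\text{cuts }x}\eta_x\,(z_{\text{left of }x}-z_{\text{right of }x})\le\frac{2n}\ell\cdot8\sqrt{n\log n}\cdot12\sqrt{\frac{\log n}\ell}.$$
So the cell has measure at least $n^{-C(n/\ell)^{3/2}}$.

Let $f_0$ equal $f$ on the walks outside $\mathcal B$ with no kink, and zero elsewhere. The last bound gives $\|\Pi f_0\|^2\le n^{C(n/\ell)^{3/2}}\mu(f)^2$. Now use
$$\|f\|\le\|f-\Pi f\|+\|f-f_0\|+\|\Pi f_0\|$$
with (8) and (9), and absorb the last term of (9) into the left side. $\square$

### 5.2. An inequality with a bounded constant

Even for $\ell$ of order $n$, the constant $\beta_\ell$ is a power of $n$. Lemma 4.6 lets us remove this dependence.

**Lemma 5.2.** *Given $\theta,A>0$ there are constants $C_1$ and $K$, and given also $M>1$ there is a constant $\beta$, with the following property. Take the blocks of Section 4.4 for this $K$, and put*
$$W_\lambda=8\cdot\mathbf 1\{\max\eta>A\sqrt n\}+C_1\mathbf 1\{\text{some }(1/M)\text{-sticky block is empty}\}.$$
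*For all sufficiently large $n$, all positive weights and all $f\ge0$,*
$$\|f\|^2\le\theta n^2\mathcal E(f)+\mu(W_\lambda f^2)+\beta\,\mu(f)^2 .$$

**Proof.** Take cuts with $\ell=\lfloor\gamma n\rfloor$, where $\gamma>0$ is small, and number them consecutively in each excursion. Let $\Pi_1$ be conditional expectation given the contact set and the heights at the odd cuts. Define $\Pi_2$ in the same way with the even cuts.

Put $f_0=f\mathbf 1\{\max\eta\le A\sqrt n\}$ and $u_j=\Pi_jf_0$. By Lemma 3.1, both $\|f-u_j\|$ are at most
$$e=4\ell\,\mathcal E(f)^{1/2}+\|f-f_0\|.$$
Since $\|(u_1+u_2)/2\|^2=\mu(u_1u_2)+\|(u_1-u_2)/2\|^2$, we get
$$\|f\|^2\le2\mu(u_1u_2)+4e^2.$$

Fix the contact set $S$ and any subset of the cuts. By part 3 of Lemma 3.2, specified heights $1\le y_x\le A\sqrt n$ of the correct parity at these cuts have probability comparable to $\prod_x(y_x^2n^{-3/2})$. The constants depend only on $\gamma$ and $A$. On such heights, the joint law at the odd and even cuts is therefore at most a constant times the product of its two marginals. Each $u_j$ vanishes if one of the heights it depends on exceeds $A\sqrt n$. Hence $2\mu(u_1u_2\mid S)\le C_1F(S)^2$, with $C_1=C_1(\gamma,A)$. Choosing $\gamma$ small in terms of $\theta$, we obtain
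$$\|f\|^2\le\tfrac\theta2n^2\mathcal E(f)+8\mu\big(f^2\mathbf 1\{\max\eta>A\sqrt n\}\big)+C_1\|F\|^2. \tag{10}$$

Let $E$ be the event that some $(1/M)$-sticky block is empty. It depends only on $S$, so $\mu(F^2\mathbf 1_E)\le\mu(f^2\mathbf 1_E)$.

Suppose $S\notin E$. By FKG, the blocks missed by $S$ are all empty with probability at least $M^{-K}$. Some subset of $\sigma(S)$ thus has probability at least $(2M)^{-K}$, and the core satisfies $P_c\ge(2MK^2)^{-K}$. With $T$ as in Lemma 4.6, we have $\mathbb E(F(T)\mid S)\le\mu(f)/P_c$. It follows that
$$\|F\|^2\le\mu(f^2\mathbf 1_E)+2\,\mathbb E(F(S)-F(T))^2+2(2MK^2)^{2K}\mu(f)^2 .$$
Insert this in (10) and apply Lemma 4.6, taking first $K$ and then $n$ large. $\square$

## 6. The mixing time

### 6.1. Raising the weights

To control the penalties, we compare the chain with others whose weights have been raised only as far as needed.

**Lemma 6.1.** *Let $\kappa\le\lambda$ be positive weights, $I$ an interval of sites, and $M>1$. There are weights $\kappa'$ with $\kappa\le\kappa'\le\lambda$ such that*
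$$Z(\kappa')\le M^3Z(\kappa),\qquad\mu_{\kappa'}(I\text{ is empty})\le\mu_\lambda(I\text{ is empty})+2/M.$$

**Proof.** If raising the weights on a set $J$ multiplies $Z$ by $M$, then $J$ is afterwards empty with probability at most $1/M$. By monotonicity this remains true after further raising.

Raise the weights in $I$ continuously towards $\lambda$. If $Z$ grows by a factor $M$, stop; the lemma holds. Otherwise, raise the weights to the left of $I$ to their values in $\lambda$, continuously and one site at a time, moving away from $I$. Stop when $Z$ has grown by a further factor $M$ or no sites remain. Let $J_-$ be the set of sites treated, with $0$ added in the latter case. Then do the same on the right to obtain $J_+$, adding $n$ if the sites run out.

With probability at least $1-2/M$, the walk has contacts in both $J_-$ and $J_+$. Condition on the leftmost contact in $J_-$ and the rightmost in $J_+$. Strictly between them $\kappa'=\lambda$. So the walk there has the law of $\mu_\lambda$ conditioned on these two contacts, which is a decreasing event. By FKG, $I$ is then empty with probability at most $\mu_\lambda(I\text{ is empty})$. $\square$

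### 6.2. The upper bound

**Theorem 6.2.** *For every $\delta>0$, the total variation distance to equilibrium at time $(1+\delta)t_*$ tends to zero, uniformly in the initial walk and the weights.*

**Proof.** Fix $\delta,\varepsilon\in(0,1/2)$ and put $s=\delta n^2\log n$. It suffices to reach distance $2\varepsilon+o(1)$ by time $(1+\delta)t_*+Cs$, with $C$ absolute.

*Truncating the weights.* Replace each weight by the nearest point of $[n^{-10},n^{10}]$. Update probabilities change by at most $n^{-10}$, so with probability $1-o(1)$ the two chains agree up to time $n^3$.

Suppose the truncated chain is within $\varepsilon+o(1)$ of its equilibrium from every start. Then the original chain is equally close to that measure. Averaging over the start shows that the original equilibrium is too. So we may assume $n^{-10}\le\lambda_i\le n^{10}$ and aim for distance $\varepsilon+o(1)$.

*Bringing the walk down.* Let $\kappa_0\equiv n^{-10}$. Our chain $X$ lies below the chain with weights $\kappa_0$ started at the highest walk. With probability $1-o(1)$, that chain agrees up to time $n^3$ with the one that never makes a contact. The latter is a translate of the chain with $\lambda\equiv1$ on $2n-2$ steps. Also $\|\mu_{\kappa_0}-\mu_0\|_{TV}\le n^{-9}$ by (2).

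By Theorem 3.3, at time $(1+\delta)t_*$ we can therefore couple $X$ with a walk $Y_0$ of law $\mu_{\kappa_0}$, so that $X\le Y_0$ with probability $1-o(1)$. Call this time $0$ from now on.

For $\kappa_0\le\kappa\le\lambda$, let $Y^\kappa$ be the chain with weights $\kappa$ started at $Y_0$, under the monotone coupling. Its initial density with respect to $\mu_\kappa$ is at most $Z(\kappa)/Z(\kappa_0)$. If $X_0\le Y_0$, then $X_t\le Y_t^\kappa$ for all $t$ and all such $\kappa$.

*Reaching a polynomial density.* Weight $X$ by $\exp(-\int\mathbf 1_{\mathcal B}(X_u)\,du)$ during $[s,2s]$, and let $h_t$ be its weighted density. At the start,
$$\|h_s\|^2\le1/\min\mu\le(4n^{20})^n\le\beta_1,$$
where $\beta_1=n^{Cn^{3/2}}$ extends the notation of Lemma 5.1. By Lemmas 3.4 and 5.1, the bound $2\beta_{\ell/2}$ on $\|h_t\|^2$ improves to $2\beta_\ell$ within time
$$C\ell^2\log(2\beta_{\ell/2})\le Cn^{3/2}\ell^{1/2}\log n.$$
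Apply this for $\ell=2,4,8,\dots$ up to $\gamma n$. The total time is at most $C\gamma^{1/2}n^2\log n$, which is below $s$ for a small $\gamma=\gamma(\delta)$. Since $\|h_t\|$ never increases,
$$\|h_{2s}\|^2\le n^{C_2}, \tag{11}$$
where $C_2\ge61$ depends only on $\delta$.

*Controlling the penalty $W_\lambda$.* Put $\theta=\delta/C_2$. Using (1), choose $A$ so that $8\mu_0(\max\eta>A\sqrt n)\le\varepsilon\theta/6$. Take $C_1$ and $K$ from Lemma 5.2. Choose $M$ with $3C_1K/M\le\varepsilon\theta/6$, and take the corresponding $\beta$.

Starting from $\kappa_0$, apply Lemma 6.1 to each $(1/M)$-sticky block in turn. This gives weights $\kappa\le\lambda$ with $Z(\kappa)\le M^{3K}Z(\kappa_0)$, under which each of these blocks is empty with probability at most $3/M$. Thus $\mu_\kappa(W_\lambda)\le\varepsilon\theta/3$. The initial density of $Y^\kappa$ is bounded independently of $n$, so Theorem 4.5 gives
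$$\mathbb E\int_0^{3s}W_\lambda(Y^\kappa_t)\,dt\le\varepsilon\theta s+O(n^2).$$
Let $\Gamma$ be the event that $X_0\le Y_0$ and this integral is at most $\theta s$. By Markov's inequality, $\mathbb P(\Gamma)\ge1-\varepsilon-o(1)$.

The function $W_\lambda$ is increasing. So on $\Gamma$, every trajectory $\xi$ lying below $Y^\kappa$ satisfies
$$\exp\Big(-\frac1{\theta n^2}\int_0^{3s}W_\lambda(\xi_t)\,dt\Big)\ge n^{-\delta}. \tag{12}$$

*Controlling the penalty $\mathbf 1_{\mathcal B}$.* Let $I$ be $n^{-20}$-sticky. Apply Lemma 6.1 to $\kappa$, with $n^{20}$ in place of $M$. The resulting weights $\kappa'$ satisfy $Z(\kappa')\le n^{61}Z(\kappa_0)$ and $\mu_{\kappa'}(I\text{ is empty})\le3n^{-20}$.

A block that is sticky for $\kappa'$ is sticky for $\lambda$, so $W_{\kappa'}\le W_\lambda$. Lemmas 5.2 and 3.4 therefore apply to $Y^{\kappa'}$ with $T=\theta n^2$ and penalty $W_\lambda/(\theta n^2)$. At times $t\ge s$, its weighted density has squared norm at most $\beta+1$. Since $Y^{\kappa'}\le Y^\kappa$, (12) and Cauchy–Schwarz give, for $s\le t\le2s$,
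$$\mathbb P(\Gamma,\ I\text{ is empty in }X_t)\le\mathbb P(\Gamma,\ I\text{ is empty in }Y^{\kappa'}_t)\le n^\delta\big(3(\beta+1)n^{-20}\big)^{1/2}\le n^{-9}.$$
There are fewer than $n^2$ intervals. Heights are controlled by (1), since on $\Gamma$ the chain $X$ lies below the stationary chain $Y^{\kappa_0}$. Hence
$$\mathbb E\Big[\mathbf 1_\Gamma\int_s^{2s}\mathbf 1_{\mathcal B}(X_t)\,dt\Big]=o(1). \tag{13}$$

*Conclusion.* Continue the weighted evolution of $X$ during $[2s,3s]$, now with penalty $W_\lambda/(\theta n^2)$. By (11) and Lemmas 5.2 and 3.4, $\|h_{3s}\|^2\le\beta+1$. Consider the measure
$$\nu(\cdot)=\mathbb E\Big[\mathbf 1_\Gamma\,e^{-\int_s^{2s}\mathbf 1_{\mathcal B}(X_t)\,dt}\,\mathbf 1\{X_{3s}\in\cdot\}\Big].$$
It is pointwise at most the law of $X_{3s}$. By (13), its mass is at least $1-\varepsilon-o(1)$. By (12), its density is at most $n^\delta h_{3s}$.

By Theorem 4.5, a further time $Cs$ shrinks the distance of this density from its mean, in $L^2$, by a factor $n^{-2\delta}$. The law of $X$ is then within $\varepsilon+o(1)$ of $\mu$. $\square$

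### 6.3. The lower bound

**Theorem 6.3.** *Suppose $Z(\lambda)\le4^n\exp(n^{o(1)})$. For every $\delta'\in(0,1)$ there are events of $\mu$-probability $o(1)$ in which the chain started at the highest walk stays up to time $(1-\delta')t_*$, with probability $1-o(1)$.*

**Proof.** Put $L=2n$ and fix a small $\delta>0$. Let $a$, $h$ and $b$ be the even integers nearest to $\delta L$, $L^{1/2+\delta}$ and $h/8$. Put $L'=L-2a$ and $T=(1-4\delta)\pi^{-2}L'^2\log L$. We couple $X$ monotonically with three chains on overlapping intervals, and write the time as an argument.

Let $\xi$ evolve on $[a,L-a]$ with no wall and no weights. Its endpoints are fixed at height $b$, and it starts at its highest path. As in [15], its mean solves the discrete heat equation. Comparison with the first eigenfunction gives
$$\mathbb E\,\xi_x(t)\ge b+\frac{L'}\pi\sin\Big(\frac{\pi(x-a)}{L'}\Big)e^{-\pi^2t/(2L'^2)}.$$
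For $t\le T$ and large $n$, this exceeds $2h$ at $x=2a$ and at $x=L-2a$.

The up steps of $\xi$ form a symmetric exclusion process with a deterministic start, so they are negatively associated at each time [2]. Hoeffding's bound therefore applies:
$$\mathbb P\big(\xi_x(t)\le\mathbb E\xi_x(t)-u\big)\le e^{-u^2/2L}.$$
Thus, at each $t\le T$, the conditions
$$\min_x\xi_x\ge2,\qquad\xi_{2a}\ge h,\qquad\xi_{L-2a}\ge h \tag{14}$$
fail with probability smaller than any power of $n$.

Let $\zeta$ be the stationary chain on $[0,2a]$, with the wall and the weights $\lambda$, and with endpoint heights $0$ and $h$. We bound the weight of the paths with $\zeta_a<b$ by their last zero $y$.

The total weight of the part up to and including $y$ is at most $CL^{3/2}2^ye^{L^\delta}$. To see this, append one excursion ending at $L$ and use the hypothesis on $Z$. The remaining part climbs at least $h-b$ during $[\max(a,y),2a]$, so there are at most $2^{2a-y}e^{-(h-b)^2/2a}$ choices for it.

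By Lemma 3.2, the total weight of all paths is at least $4^aL^{-3}e^{-(1+o(1))h^2/4a}$. Since $(7/8)^2/2>1/4$ and $h^2/a\asymp L^{2\delta}$, the probability that $\zeta_a<b$ is smaller than any power of $n$. Define $\zeta'$ on $[L-2a,L]$ in the mirror-image way.

Updates occur at total rate less than $L$. So the probability that one of these chains visits a given set during $[0,T]$ is at most $1+LT$ times the largest probability at a fixed time. With probability $1-o(1)$, therefore, (14), $\zeta_a\ge b$ and $\zeta'_{L-a}\ge b$ all hold throughout $[0,T]$.

On this event $X$ stays above all three chains, by induction over the updates. An update interior to a chain's interval preserves the comparison with that chain; for $\xi$ this uses $\min\xi\ge2$. The endpoint $a$ of $\xi$ is interior for $\zeta$, and $X_a\ge\zeta_a\ge b$. The endpoint $2a$ of $\zeta$ is interior for $\xi$, and $X_{2a}\ge\xi_{2a}\ge h$. The right side is symmetric.

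Thus $X_{2a}\ge h$ up to time $T$, while $\mu(\eta_{2a}\ge h)=o(1)$ by (1). Finally, $T\ge(1-\delta')t_*$ if $\delta$ is small. $\square$

### 6.4. Mixing for $\mathcal M$

**Theorem 6.4.** *Fix $\varepsilon\in(0,1)$. The mixing time of $\mathcal M$ satisfies*
$$\sup_{\lambda\in(0,\infty)^{n-1}}\tau(\varepsilon)=\Big(\frac{16}{\pi^2}+o(1)\Big)n^3\log n .$$
*For any sequence of weights with $Z(\lambda)\le4^n\exp(n^{o(1)})$, the mixing time $\tau(\varepsilon)$ itself has this asymptotic value.*

**Proof.** In $k$ steps of $\mathcal M$, the number of updates is binomial with parameters $k$ and $1/2$. By continuous time $t=k/(4n-2)$, it is Poisson with mean $k/2$. Writing $\mathrm{Po}_m$ for the Poisson distribution with mean $m$, we have
$$2^{-k}\binom kj=\frac{\mathrm{Po}_{k/2}(j)\,\mathrm{Po}_{k/2}(k-j)}{\mathrm{Po}_k(k)}\le C\,\mathrm{Po}_{k/2}(j).$$
Hence $P^k\le Ce^{t\mathcal L}$ entrywise. Note also that $(4n-2)t_*\sim16\pi^{-2}n^3\log n$.

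Take $t$ just above $(1+\delta)t_*$. By Theorem 6.2, $P^k(\eta,\cdot)$ is the sum of a measure with density at most $C$ and a measure of mass $o(1)$. Since $P$ is lazy, Theorem 4.5 shows that another $n^3\log\log n$ steps bring it within $o(1)$ of $\mu$. This proves the upper bound.

For the lower bound, apply the entrywise inequality to the complement of the event in Theorem 6.3. The hypothesis of that theorem holds for $\lambda\equiv1$, which gives the value of the supremum. $\square$

**Corollary 6.5.** *For every $\varepsilon\in(0,1)$, we have $\tau(\varepsilon)\sim16\pi^{-2}n^3\log n$ in each of the following cases.*

1. *All $\lambda_i\le2$.*
2. *Almost surely, if $\lambda_1,\lambda_2,\dots$ are i.i.d., $\mathbb E|\log\lambda_1|<\infty$, and the free energy vanishes. The last condition means that the partition functions $Z_n$ satisfy $n^{-1}\log(4^{-n}Z_n)\to0$ almost surely.*

**Proof.** In the first case, reflecting excursions in the axis shows that $Z\le\binom{2n}n\le 4^n$.

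For the second case we use the rare-stretch argument of Giacomin and Toninelli [6]. Fix $n$, and suppose that $q=\mathbb P(Z_n\ge n^44^n)$ is positive. For $j\ge1$, call the stretch of sites $[2jn,(2j+1)n]$ *good* if its own partition function is at least $n^44^n$. These events are independent of each other and of the weights at the endpoints of the stretches.

Consider long walks that have contacts at both ends of every good stretch and none between good stretches. Divide their total weight by $2$ for each step. By Jensen's inequality, a good stretch, its two endpoints and the excursion before it add to the logarithm of this weight a term with mean at least
$$4\log n-\tfrac32\log(n/q)-2\,\mathbb E|\log\lambda_1|-C.$$
If this quantity were positive, the law of large numbers would give a positive free energy. Hence $q=O(n^{-5/3})$. By the Borel–Cantelli lemma, almost surely $Z_n<n^44^n$ for all large $n$, and Theorem 6.4 applies. $\square$
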